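\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\SC}{\operatorname{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mx}{\bm{x}}
\newcommand{\my}{\bm{y}}
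\newcommand{\mz}{\bm{z}}
\newcommand{\mj}{\bm{j}}
\newcommand{\fA}{\mathbf{A}}
\newcommand{\fB}{\mathbf{B}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fN}{\mathbf{N}}
\newcommand{\fQ}{\mathbf{Q}}
\newcommand{\fS}{\mathbf{S}}
\newcommand{\hR}{\widehat{\mathbf{R}}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\hU}{\widehat{U}}

\begin{document}

\title{\LARGE A short proof of the semicircle law for large consistent rank correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-3em}

\begin{abstract}
Dong, Han, and Yao (2026) proved a semicircle law for standardized matrices of consistent rank correlations, such as Hoeffding's $D$, when the data have independent continuous components and the dimension is proportional to the sample size. We give a short proof of their almost sure limit by computing the moments of the matrix itself. Two elementary counts of repeated sample indices replace the projection, the spectral truncation, and the resolvent estimates of the original argument. In the same setting, the proof applies to every fixed, centered, degenerate rank kernel that treats the two variables symmetrically. The factorization and eigenfunction conditions of the original theorem are not needed for such kernels.
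\end{abstract}

\section{Introduction}

Let $\mX_i=(X_{i,1},\ldots,X_{i,p})^\intercal$, $i\in[n]:=\{1,\ldots,n\}$, be independent observations from a distribution on $\R^p$, which is allowed to change with $n$. Throughout,
\begin{equation}\label{eq:assumption}
X_{1,1},\ldots,X_{1,p}\text{ are independent and have continuous distribution functions},
\end{equation}
and limits are taken as
\begin{equation}\label{eq:asymptotics}
n\to\infty,\qquad p=p(n),\qquad p/n\to\gamma\in(0,\infty).
\end{equation}

\subsection{Consistent rank correlations}\label{sec:crc}

Fix $m\ge2$ and a kernel $h:(\R^2)^m\to\R$. For $\mx,\my\in\R^m$, we write $h(\mx;\my)$ for its value at the points $(x_1,y_1),\ldots,(x_m,y_m)$. With $\mX_{I,j}:=(X_{i,j})_{i\in I}$, the dependence between components $j\ne k$ is measured by the U-statistic
\begin{equation}\label{eq:U}
\hU_{jk}:=\binom nm^{-1}\sum_{I\subset[n],\ |I|=m}h(\mX_{I,j};\mX_{I,k}).
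\end{equation}
The correlation matrix $\hR_n$ has these statistics off the diagonal and ones on it. Our object is
\[
\hW_n:=\sqrt n\,(\hR_n-\fI_p).
\]

The main examples are Hoeffding's $D$ \citep{hoeffding}, Blum--Kiefer--Rosenblatt's $R$ \citep{bkr}, and Bergsma--Dassios--Yanagimoto's $\tau^*$ \citep{bd,yanagimoto}. They are called {\it consistent} because, among absolutely continuous bivariate distributions, their means vanish exactly under independence. In the normalization of \citet{dhs}, their kernels are
\begin{align*}
h_D(\mx;\my)&=\frac1{16}\sum_{\pi}\alpha(x_{\pi_1},\ldots,x_{\pi_5})\,\alpha(y_{\pi_1},\ldots,y_{\pi_5}),\\
h_R(\mx;\my)&=\frac1{32}\sum_{\pi}\alpha(x_{\pi_1},\ldots,x_{\pi_4},x_{\pi_5})\,\alpha(y_{\pi_1},\ldots,y_{\pi_4},y_{\pi_6}),\\
h_{\tau^*}(\mx;\my)&=\frac1{16}\sum_{\pi}\beta(x_{\pi_1},\ldots,x_{\pi_4})\,\beta(y_{\pi_1},\ldots,y_{\pi_4}),
\end{align*}
where $\pi$ runs over the permutations of $[m]$, with $m=5,6,4$ respectively, and
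\begin{align*}
\alpha(x_1,\ldots,x_5)&:=\{\ind(x_1\le x_5)-\ind(x_2\le x_5)\}\{\ind(x_3\le x_5)-\ind(x_4\le x_5)\},\\
\beta(x_1,\ldots,x_4)&:=\ind(x_1,x_3<x_2,x_4)+\ind(x_2,x_4<x_1,x_3)\\
&\qquad-\ind(x_1,x_4<x_2,x_3)-\ind(x_2,x_3<x_1,x_4).
\end{align*}

\subsection{Motivation}

Under \eqref{eq:assumption} and \eqref{eq:asymptotics}, the spectra of the Spearman and Kendall matrices follow the Marchenko--Pastur law, up to an affine map in Kendall's case \citep{baizhou,blr}. Consistent rank correlations behave differently. \citet{dhy25} found a semicircle limit for the symmetrized matrix of Chatterjee's correlations, and \citet[Theorem~2.1]{dhy26} found one for a class of matrices $\hW_n$ that includes the three examples above.

The only earlier proof of the latter theorem known to us is the original one. It replaces each entry by its second-order Hoeffding projection and then truncates an eigenfunction expansion. This produces a Gram matrix like those of \citet{baiyin}, but built from vectors with dependent coordinates. The Stieltjes transform of that matrix is analyzed through a concentration estimate for quadratic forms in these vectors, after which both approximations are removed. Our purpose is to show that the moment method of \citet{wigner}, applied directly to \eqref{eq:U}, makes these steps unnecessary.

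Several of our ingredients are known. \citet{dhy25} used moments for Chatterjee's correlation, together with the independence of rank statistics along the edges of a tree; the remaining graphs are handled there by a factorization over vertices and local estimates for that coefficient. The independence property we use is Lemma~2.1 of \citet{ld}. We also use a strong form of degeneracy, which those authors impose as their Assumption~2.2. We deduce it from ordinary degeneracy by a polynomial argument from the theory of permutation patterns; see \citet{jnz} and \citet[proof of Theorem~1]{ez}. The passage to almost sure convergence is the bounded differences argument of \citet{gl}. What we add is the bound on mixed moments in Proposition~\ref{prop:walk}, and chiefly the count of last exits that proves its first part.

\subsection{Our results}

For a $p\times p$ matrix $\fA$, let $F^{\fA}:=p^{-1}\sum_{j=1}^p\delta_{\lambda_j(\fA)}$ be its empirical spectral distribution. For $r>0$, let $\SC(r)$ be the semicircle law with density $2(\pi r^2)^{-1}\sqrt{r^2-x^2}$ on $[-r,r]$, and put $\SC(0):=\delta_0$. Weak convergence is written $\Rightarrow$.

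Section~\ref{sec:main} states the theorem of \citet{dhy26} under weaker conditions on the kernel. For the matrices built from $h_D$, $h_R$, and $h_{\tau^*}$, it gives back their Corollary~1.1.

\begin{cor}\label{cor:crc}
If \eqref{eq:assumption} and \eqref{eq:asymptotics} hold, then with probability one
\[
F^{\hW_n^D}\Rightarrow\SC(2\sqrt{2\gamma}/3),\qquad
F^{\hW_n^R}\Rightarrow\SC(2\sqrt{2\gamma}),\qquad
F^{\hW_n^{\tau^*}}\Rightarrow\SC(6\sqrt{2\gamma}/5).
\]
\end{cor}

\section{Main results}\label{sec:main}

Let $\mZ_1,\ldots,\mZ_m$ be independent and uniform on $[0,1]^2$. For $c\in[m]$, put
\[
h_c(\mz_1,\ldots,\mz_c):=\E\big[h(\mz_1,\ldots,\mz_c,\mZ_{c+1},\ldots,\mZ_m)\big],
\qquad\text{and let}\qquad
\zeta:=\E\big[h_2(\mZ_1,\mZ_2)^2\big].
\]

\begin{definition}[Symmetric and rank-based kernels]
We call $h$ {\it symmetric} if permuting its $m$ points does not change its value. We call it {\it rank-based} if, in the absence of ties, $h(\mx;\my)$ is a function of the ranks within $\mx$ and the ranks within $\my$.
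\end{definition}

Ties have probability zero and will be ignored. A rank-based kernel then takes finitely many values, so it is bounded.

\begin{assumption}\label{ass:kernel}
The kernel $h$ does not depend on $n$, and
\begin{enumerate}[label=(\roman*)]
\item $h$ is symmetric and rank-based, and $h_1(\mZ_1)=0$ almost surely;
\item $h(\mx;\my)=h(\my;\mx)$, so that $\hW_n$ is a symmetric matrix.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:main}
Under \eqref{eq:assumption}, \eqref{eq:asymptotics}, and Assumption~\ref{ass:kernel},
\[
F^{\hW_n}\Rightarrow\SC(\vartheta)\quad\text{almost surely},
\qquad\text{where}\quad
\vartheta:=m(m-1)\sqrt{2\gamma\zeta}.
\]
\end{thm}

\begin{remark}\label{rem:source}
Assumption~\ref{ass:kernel}(i) is Assumption~2.1(i) of \citet{dhy26}. They assume in addition that
\begin{equation}\label{eq:product}
h_2(\mx;\my)=g(x_1,x_2)\,g(y_1,y_2),\qquad g(u,v)=\sum_{r\ge1}\lambda_r\psi_r(u)\psi_r(v)
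\end{equation}
almost everywhere. Here the eigenfunctions $\psi_r$ are orthonormal and uniformly bounded, and the eigenvalues $\lambda_r$ are nonnegative, summable, and not all zero. In that case $\sqrt\zeta=\iint g^2=\sum_r\lambda_r^2$, and $\vartheta$ is their radius $m(m-1)\sqrt{2\gamma}\sum_r\lambda_r^2\in(0,\infty)$.
\end{remark}

Symmetry of $\hW_n$ is used tacitly by \citet{dhy26}, but their stated conditions include only \eqref{eq:product}, which concerns $h_2$. The next proposition covers this literal reading of their theorem as well. It plays no role when Assumption~\ref{ass:kernel}(ii) holds.

\begin{proposition}\label{prop:nonsym}
Theorem~\ref{thm:main} remains true, with $F^{\hW_n}$ regarded as a measure on $\mathbb C$, if Assumption~\ref{ass:kernel}(ii) is weakened to $h_2(\mx;\my)=h_2(\my;\mx)$ almost everywhere.
\end{proposition}

\begin{remark}
The kernels of Section~\ref{sec:crc} satisfy Assumption~\ref{ass:kernel}(ii) by inspection. By \citet[Examples~2.1--2.3]{dhs}, they satisfy part~(i), the kernel $h_{D,2}$ has eigenvalues $3/(\pi^4r^2s^2)$ for $r,s\ge1$, and $h_{R,2}=2h_{D,2}$, $h_{\tau^*,2}=3h_{D,2}$. Hence $\sqrt\zeta=1/30$, $2/30$, and $3/30$ respectively, which gives Corollary~\ref{cor:crc}.

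An example outside \eqref{eq:product} is the circular correlation of \citet{fl}, for which $m=3$ and $h(\mx;\my)=\sgn\prod_{a<b}(x_a-x_b)(y_a-y_b)$. Here $h_1=0$, and $h_2$ is a product with the antisymmetric factor $g(u,v)=\sgn(u-v)(1-2|u-v|)$. Since $\iint g^2=1/3$, the radius is $2\sqrt{2\gamma}$.
\end{remark}

\section{Proof of main results}

Applying the marginal distribution functions to the data almost surely preserves all ranks. We therefore take the $X_{i,j}$ to be independent and uniform on $[0,1]$. We call $(X_{i,j})_{i\in[n]}$ the $j$th {\it column}.

A {\it closed walk} of length $\ell$ is a sequence $\mj=(j_1,\ldots,j_{\ell+1})$ in $[p]$ with $j_{\ell+1}=j_1$ and $j_t\ne j_{t+1}$ for all $t\in[\ell]$. Its {\it step} $t$ has the {\it endpoints} $j_t$ and $j_{t+1}$, and traverses the undirected {\it edge} $\{j_t,j_{t+1}\}$. As $\hW_n$ has zero diagonal,
\begin{equation}\label{eq:trace}
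\E\Big[\frac1p\tr\hW_n^\ell\Big]=\frac{n^{\ell/2}}p\sum_{\mj}M(\mj),
\qquad
M(\mj):=\E\Big[\prod_{t=1}^\ell\hU_{j_tj_{t+1}}\Big],
\end{equation}
where the sum is over closed walks of length $\ell$. Constants in $O(\cdot)$ may depend on $h$, $\ell$, and $\gamma$, but not on $n$ or $\mj$.

\subsection{A proof outline}

Expanding the U-statistics in $M(\mj)$ attaches $m$ sample indices to each step. By degeneracy, a term vanishes unless every step shares two of its indices with other steps at each of its endpoints. Every repetition of an index costs a factor $n^{-1}$. We count the repetitions in two ways, finding at least two for each vertex other than $j_1$, and at least one per step. These counts, with the equality case of the second, leave only the walks around trees that appear in Wigner's theorem.

\subsection{Technical preparation: Mixed moments along closed walks}

The two results below require only \eqref{eq:assumption} and Assumption~\ref{ass:kernel}(i). They are proved in Section~\ref{sec:aux}.

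\begin{lem}\label{lem:rank}
Let $j\ne k$.
\begin{enumerate}[label=(\roman*)]
\item For every $m$-element set $I\subset[n]$ and every $i\in I$, almost surely
\[
\E\big[h(\mX_{I,j};\mX_{I,k})\mid X_{i,j},\mX_{I,k}\big]
=\E\big[h(\mX_{I,j};\mX_{I,k})\mid \mX_{I,j},X_{i,k}\big]=0.
\]
\item For either $a\in\{j,k\}$, the statistic $\hU_{jk}$ is independent of the family of all columns other than the $a$th.
\end{enumerate}
\end{lem}

\begin{proposition}\label{prop:walk}
Let $\mj$ be a closed walk of length $\ell$ with $q+1$ distinct vertices. Then
\begin{enumerate}[label=(\roman*)]
\item $M(\mj)=O(n^{-2q})$;
\item $M(\mj)=O(n^{-\ell})$;
\item $M(\mj)=O(n^{-\ell-1})$ if some edge is traversed exactly once.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\ell\ge1$. There are $O(p^{q+1})$ closed walks of length $\ell$ with $q+1$ vertices. By Proposition~\ref{prop:walk}(i)--(ii), their total contribution to \eqref{eq:trace} is
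\[
O\big(n^{q+\ell/2-\max(2q,\ell)}\big)=O\big(n^{-|q-\ell/2|}\big).
\]
Thus only $\ell=2q$ matters, and in particular the odd moments tend to zero.

When $\ell=2q$, the walks that traverse some edge exactly once contribute $O(n^{-1})$, by Proposition~\ref{prop:walk}(iii). Each remaining walk connects $q+1$ vertices with at most $q$ distinct edges. These edges therefore form a tree, and each is traversed exactly twice. So $M(\mj)$ is the expected product of $\hU_{jk}^2$ over the edges of the tree. Removing one leaf at a time and using Lemma~\ref{lem:rank}(ii) gives $M(\mj)=(\E[\hU_{12}^2])^q$. There are $C_q\,p(p-1)\cdots(p-q)$ such walks, where $C_q$ is the Catalan number (Lemma~\ref{lem:catalan}), and the variance formula for U-statistics (Lemma~\ref{lem:variance}) gives
\[
pn\,\E[\hU_{12}^2]\to2\gamma\binom m2^2\zeta=(\vartheta/2)^2.
\]
Hence \eqref{eq:trace} tends to $C_q(\vartheta/2)^{2q}$ for $\ell=2q$. These limits are the moments of the compactly supported law $\SC(\vartheta)$, so $\E[F^{\hW_n}]\Rightarrow\SC(\vartheta)$.

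Now put $F_n(x):=F^{\hW_n}((-\infty,x])$, a function of the $p$ independent columns of the data. Changing one of them alters only one row and one column of $\hW_n$. This perturbation has rank at most two, so it moves $F_n(x)$ by at most $2/p$ (Lemma~\ref{lem:matrix}(i)). The bounded differences inequality (Lemma~\ref{lem:mcdiarmid}) yields
\[
\P\big(|F_n(x)-\E[F_n(x)]|\ge\varepsilon\big)\le2e^{-p\varepsilon^2/2},\qquad\varepsilon>0.
\]
By \eqref{eq:asymptotics} and the Borel--Cantelli lemma, almost surely $F_n(x)-\E[F_n(x)]\to0$ for all rational $x$. The theorem follows.\qed

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Proof of Propositions}

\subsubsection{Proof of Proposition \ref{prop:walk}}

By \eqref{eq:U},
\begin{equation}\label{eq:expand}
M(\mj)=\binom nm^{-\ell}\sum_{I_1,\ldots,I_\ell}\E\Big[\prod_{t=1}^\ell h(\mX_{I_t,j_t};\mX_{I_t,j_{t+1}})\Big],
\end{equation}
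where each $I_t$ runs over the $m$-element subsets of $[n]$. Every nonzero term has the following property:
\begin{itemize}
\item[$(*)$] For each step $t$ and each endpoint $a$ of it, at least two indices of $I_t$ lie in the union of the sets $I_s$ over the steps $s\ne t$ that have $a$ as an endpoint.
\end{itemize}
Indeed, if $(*)$ fails for $t$ and $a$, then some $m-1$ of the variables $X_{i,a}$, $i\in I_t$, occur in the $t$th factor only. Integrating them out gives zero, by Lemma~\ref{lem:rank}(i).

Let $\Delta:=m\ell-|I_1\cup\cdots\cup I_\ell|$ be the number of repetitions. There are $O(n^{m\ell-d})$ tuples $(I_1,\ldots,I_\ell)$ with $\Delta\ge d$. Since $h$ is bounded, they contribute $O(n^{-d})$ to \eqref{eq:expand}. It remains to bound $\Delta$ from below under $(*)$.

\medskip
(i) For each of the $q$ vertices $a\ne j_1$, let $t$ be the step by which the walk leaves $a$ for the last time. No later step has $a$ as an endpoint, so by $(*)$ two indices of $I_t$ have already appeared in $I_1\cup\cdots\cup I_{t-1}$. These $q$ steps are distinct, and so
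\[
\Delta=\sum_{t=1}^\ell\big|I_t\cap(I_1\cup\cdots\cup I_{t-1})\big|\ge2q.
\]

(ii) This is the usual count for moments of degenerate U-statistics. Let $d_i$ be the number of steps $t$ with $i\in I_t$. By $(*)$, each $I_t$ contains two indices with $d_i\ge2$, and so
\[
\Delta=\sum_{t=1}^\ell\sum_{i\in I_t}\Big(1-\frac1{d_i}\Big)\ge\sum_{t=1}^\ell\Big(\frac12+\frac12\Big)=\ell.
\]

(iii) Suppose that $\Delta=\ell$, and fix a step $t$. Then exactly two indices of $I_t$ occur in other steps, and both have $d_i=2$. Let $i$ be one of them, and let $s$ be the only other step with $i\in I_s$. By $(*)$, each endpoint of step $t$ is an endpoint of step $s$, so the two steps traverse the same edge. Therefore $\Delta\ge\ell+1$ whenever some edge is traversed exactly once.\qed

\subsubsection{Proof of Proposition \ref{prop:nonsym}}

Write $\hW_n=\fS+\fA$ with $\fS$ symmetric and $\fA$ antisymmetric. These matrices are generated by the kernels $h^\pm(\mx;\my):=\{h(\mx;\my)\pm h(\my;\mx)\}/2$. Both kernels satisfy Assumption~\ref{ass:kernel}(i), with $h_2^+=h_2$ and $h_2^-=0$. Theorem~\ref{thm:main} gives $F^{\fS}\Rightarrow\SC(\vartheta)$ almost surely.

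Let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm. By Lemma~\ref{lem:variance}, $p^{-1}\|\fA\|_{\mathrm F}^2$ has mean $O(n^{-1})$. The entries $A_{jk}$, $j<k$, are pairwise independent by Lemma~\ref{lem:rank}(ii), so its variance is at most $2\E[A_{12}^4]$. This is $O(n^{-2})$, by Proposition~\ref{prop:walk}(ii) for $h^-$ and the walk $(1,2,1,2,1)$. Chebyshev's inequality and the Borel--Cantelli lemma give $p^{-1}\|\fA\|_{\mathrm F}^2\to0$ almost surely.

Finally, as in \citet{kahan}, take a Schur form $\fQ^*\hW_n\fQ=\bm\Lambda+\fN$, with $\fQ$ unitary, $\bm\Lambda$ diagonal, and $\fN$ strictly upper triangular. The matrices
\[
\fQ^*\fS\fQ-\bm\Lambda=-\mathrm i\,\Im\bm\Lambda+\tfrac12(\fN+\fN^*)
\qquad\text{and}\qquad
\fQ^*\fA\fQ=\mathrm i\,\Im\bm\Lambda+\tfrac12(\fN-\fN^*)
\]
have the same Frobenius norm. By Lemma~\ref{lem:matrix}(ii), applied to $\fQ^*\fS\fQ$ and $\bm\Lambda$, the eigenvalues can be ordered so that $\sum_j|\lambda_j(\hW_n)-\lambda_j(\fS)|^2\le\|\fA\|_{\mathrm F}^2$. Hence $F^{\hW_n}$ and $F^{\fS}$ almost surely have the same weak limit.\qed

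\subsection{Proof of Lemma \ref{lem:rank}}

(i) Condition on $X_{i,j}$ and $\mX_{I,k}$. As $h$ is symmetric, we may sort the $m-1$ points indexed by $I\setminus\{i\}$ by their second coordinates, and their first coordinates remain independent and uniform. As $h$ is rank-based, the first conditional expectation then has the form $\varphi_r(X_{i,j})$, where $r$ is the number of entries of $\mX_{I,k}$ below $X_{i,k}$. Given $(X_{i,j},X_{i,k})=(u,v)$, this number is binomial with parameters $m-1$ and $v$. Thus, for almost every $(u,v)$,
\[
0=h_1\big((u,v)\big)=\sum_{r=0}^{m-1}\varphi_r(u)\binom{m-1}r v^r(1-v)^{m-1-r}.
\]
The polynomials $v^r(1-v)^{m-1-r}$ are linearly independent, so each $\varphi_r$ vanishes almost everywhere. The second identity follows by exchanging the roles of the two coordinates.

(ii) Condition on all columns but the $a$th, and sort the $n$ observations by the other of the two columns $j,k$. This does not change $\hU_{jk}$, which becomes a fixed function of the rearranged $a$th column. The entries of that column are still independent and uniform. So the conditional law of $\hU_{jk}$ does not depend on the conditioning.\qed

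\section{Appendix}

We record the textbook facts used above.

\begin{lem}[{\citealp[Section~5.2.1, Lemma~A]{serfling}}]\label{lem:variance}
If $h$ is bounded and symmetric with $h_1(\mZ_1)=0$ almost surely, then for independent uniform data
\[
\E[\hU_{12}^2]=\binom nm^{-1}\sum_{c=2}^m\binom mc\binom{n-m}{m-c}\E\big[h_c(\mZ_1,\ldots,\mZ_c)^2\big]
=2\binom m2^2\frac{\zeta}{n^2}+O(n^{-3}).
\]
\end{lem}

\begin{lem}[{\citealp[Section~2.1]{agz}}]\label{lem:catalan}
Let $C_q:=\binom{2q}q/(q+1)$. Exactly $C_q\,p(p-1)\cdots(p-q)$ closed walks of length $2q$ in $[p]$ have edges that form a tree and are each traversed twice. The law $\SC(r)$ has vanishing odd moments, and its moment of order $2q$ is $C_q(r/2)^{2q}$.
\end{lem}

\begin{lem}\label{lem:matrix}
Let $\fA$ and $\fB$ be $p\times p$ matrices.
\begin{enumerate}[label=(\roman*)]
\item \citep[Theorem~A.43]{bs} If both are Hermitian, the distribution functions of $F^{\fA}$ and $F^{\fB}$ differ by at most $\operatorname{rank}(\fA-\fB)/p$ at every point.
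\item \citep{hw} If both are normal, their eigenvalues can be ordered so that $\sum_j|\lambda_j(\fA)-\lambda_j(\fB)|^2\le\|\fA-\fB\|_{\mathrm F}^2$.
\end{enumerate}
\end{lem}

\begin{lem}[\citealp{mcdiarmid}]\label{lem:mcdiarmid}
Let $Y$ be a measurable function of $p$ independent random elements, and suppose that changing any one of them changes $Y$ by at most $c$. Then $\P(|Y-\E[Y]|\ge\varepsilon)\le2\exp\{-2\varepsilon^2/(pc^2)\}$ for all $\varepsilon>0$.
\end{lem}

\end{document}
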